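# Tapered experiments in networks: Removing bias from interference of unlimited range

Claude

*Autonomous unpublished manuscript*

**Abstract.** When units respond to their peers' behavior, one unit's treatment can affect everyone, and the exposure models used to estimate the effect of global treatment are false. We show that such a model can nevertheless be made to hold by design. Each unit may respond in any way, for any number of periods, to its own treatment and its neighbors' past behavior. We assume only that, if the treatment were launched one unit at a time in random order, it is very unlikely that any step would change behavior more than $s$ hops away. Suppose the treatment probability tapers slowly across the network from one to zero. Then, with high probability, the whole experiment coincides with one that has exact $s$-hop interference and the same global effect. On $d$-dimensional networks with $N$ vertices, this design attains the minimax mean squared error over all designs and estimators, which we show has order $\min\{1,N^{-1}s^d\max(1,s^d/\log N)^{d/2}\}$. Graph cluster randomization can fail with every estimator where tapering attains a nearly parametric rate. We also locate the threshold for estimability in small-world networks.

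## 1. Introduction

Experiments in networks are often run to decide whether to give a treatment to everyone. If $Y_i(z)$ is the outcome of unit $i$ under the assignment $z\in\{0,1\}^N$, the quantity of interest is the average treatment effect (ATE)
$$\tau=\frac1N\sum_i\big[Y_i(\mathbf 1)-Y_i(\mathbf 0)\big].$$
An experiment cannot realize both assignments. The usual remedy is an exposure model, which says that a unit behaves as under global treatment whenever its neighborhood is treated.

Eckles, Karrer and Ugander (2014) argued that this remedy conflicts with the reason for expecting interference. If units respond to their neighbors' behavior, effects travel one hop further in each period and soon cover the network. They therefore aimed to reduce bias. This leaves open when the bias can be removed for such processes, by which design, and at what cost in precision.

Some restriction is needed, since one unit might tip the whole network. We consider a restriction on cascades in a hypothetical launch: units are treated one at a time in random order, and no step is likely to have distant effects. This concerns only the assignments that arise in ordinary A/B tests. It makes no direct claim about assignments with large treated and control regions, which are the ones needed to estimate $\tau$.

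The link between the two kinds of assignment is that effects are mediated by peer behavior. A proposed set of behaviors is the true one as soon as each unit is responding correctly to its neighbors, and this can be checked locally. An experiment that looks like an A/B test in every neighborhood therefore behaves like one in every neighborhood, even if the treatment probability is one in some places and zero in others.

Section 2 presents the model and turns this argument into a design. Section 3 proves lower bounds for all designs and estimators. We find that if cascades have radius $s$ and an $s$-hop neighborhood contains $b$ vertices, then treatment and control must be separated by a distance of about
$$s\,\max\Big\{1,\sqrt{b/\log N}\Big\}.$$
On lattice-like networks this distance is necessary and sufficient up to constants.

### 1.1. Related work

Manski (2013), Ugander et al. (2013) and Aronow and Samii (2017) work with correct exposure models. Optimal design and minimax theory under such models are developed by Viviano et al. (2023), Kandiros et al. (2024), Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). Without restrictions on interference, the ATE cannot be estimated consistently (Basse and Airoldi, 2018). Sävje, Aronow and Hudgens (2021), Leung (2022a) and Sävje (2024) allow incorrect exposure models, but their estimands depend on the design.

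The closest results are those of Leung (2022b) and Faridani and Niehaus (2026). They obtain rates for the ATE in spatial settings when interference decays uniformly over all assignments, and they find that large clusters are rate optimal. Faridani and Niehaus (Remark 2) note that decay on average over a given design does not identify the ATE. We use an average-case condition across all treatment probabilities, together with mediation. Neither set of assumptions contains the other, and they lead to different designs.

Several of our ideas have precedents elsewhere. Slowly varying probabilities appear in gradient percolation (Sapoval, Rosso and Gouyet, 1985). Chayes et al. (1986) use the fact that a region of volume $b$ cannot detect parameter changes much below $b^{-1/2}$. Carrying locality along a path of models is the theme of Hastings and Wen (2005). Lemma 2.2 is a canonical-path argument (Jerrum and Sinclair, 1989). Theorem 3.4 draws on disagreement percolation (van den Berg and Maes, 1994) and the local simulation of staged algorithms (Nguyen and Onak, 2008).

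## 2. Model of experiments in networks

We follow the four phases distinguished by Eckles, Karrer and Ugander (2014).

### 2.1. Initialization

The network $G=(V,E)$ is known, undirected and connected, with $N\ge5$ vertices. Let $B(i,k)$ be the set of vertices within $k$ hops of $i$, and write
$$a(k)=\min_i|B(i,k)|,\qquad b(k)=\max_i|B(i,k)|.$$
Fix an integer $s\ge1$. Logarithms are natural unless marked.

### 2.2. Design: Treatment assignment

A *profile* is a vector $\theta\in[0,\pi/2]^V$. Under it, vertices are treated independently with probabilities $\sin^2\theta_j$. The profile is *gentle* if, for every $i$,
$$|B(i,s+1)|\max_{j,k\in B(i,s+1)}(\theta_j-\theta_k)^2\le\log N. \tag{1}$$

*Tapered randomization* uses a random gentle profile. Set
$$r=\Big\lceil \pi(s+1)\sqrt{b(s+1)/\log N}\,\Big\rceil,\qquad R=r+2s,\qquad \rho=\frac1{2b(R)}.$$
Form a set $C$ of centers by including each vertex independently with probability $\rho$, and use
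$$\theta_j=\frac\pi2\min\Big\{1,\ \max\Big\{0,\ \frac{r+s-\operatorname{dist}(j,C)}{r}\Big\}\Big\}, \tag{2}$$
with $\theta=0$ if $C$ is empty. Vertices within $s$ hops of a center are treated, and the treatment probability falls to zero over the next $r$ hops. On a ball of radius $s+1$ the profile varies by at most $\pi(s+1)/r$, so it is gentle.

The design resembles the hole punching of Eckles, Karrer and Ugander, with a density of holes that increases with distance from a center.

### 2.3. Outcome generation and observation

Starting from fixed states $X_{i,0}$, behavior evolves by
$$X_{i,t}=h_{i,t}\big(z_i,\,(X_{j,t-1})_{j\in B(i,1)},\,U\big),\qquad t=1,\dots,T. \tag{3}$$
The state spaces, the unknown functions $h_{i,t}$ and the horizon $T$ are arbitrary. We condition on the stochastic component $U$. The *history* of vertex $i$ is $X_i=(X_{i,1},\dots,X_{i,T})$. Its outcome $Y_i\in[0,1]$ is an unknown function of $z_i$ and $X_i$.

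We call the $T$ equations (3) for a given $i$ the *equations at $i$*. They involve only $z_i$ and the histories in $B(i,1)$. By induction on $t$, the equations at all vertices have exactly one solution $X(z)$.

#### 2.3.1. Launches without long cascades

A *random launch* starts from global control and treats the vertices one at a time in uniformly random order. It compares the potential histories $X(z)$ at successive assignments and is never actually run. The step that treats $j$ is *long* if it changes the history of a vertex outside $B(j,s)$.

Let $\delta_s$ be the expected number of long steps, and let $\mathcal H_s$ be the class of processes with
$$\delta_s\le N^{-11}.$$
We have not optimized the exponent. When cascade radii have exponential tails, it affects $s$ only by a constant factor.

#### 2.3.2. Threshold models

Consider the probit model simulated by Eckles, Karrer and Ugander. Vertex $i$ adopts at time $t$ if $\alpha+\beta z_i+\gamma\bar X_{i,t-1}+U_{i,t}>0$, where $\bar X_{i,t-1}$ is its neighbors' mean behavior and the $U_{i,t}$ are independent standard normal variables.

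Suppose $\kappa=|\gamma|/\sqrt{2\pi}<1$. By induction on $t$, changing $z_j$ changes $X_{i,t}$ with probability at most $\kappa^{\operatorname{dist}(i,j)}$. Hence $\mathrm E_U\delta_s\le N^2T\kappa^s$. By Markov's inequality, the process lies in $\mathcal H_s$ for some $s=O(\log NT)$, except with probability $1/N$.

The class also contains processes with no uniform decay. Take a ring of followers, each with four leaves of its own. Nobody adopts initially, and $T\ge N$. A leaf adopts when treated. A follower adopts when at least three of its six neighbors adopted in the previous period. If every follower has two treated leaves, then treating one more leaf converts the entire ring.

In a random launch, however, a change passes through a follower only if it has one or two treated leaves. Generate the order from independent uniform arrival times, and condition on the arrival time $q$ of the vertex being treated. The other followers then have this property independently, each with probability at most $1-q^4-(1-q)^4\le7/8$. So $\delta_s\le2N(7/8)^s$, and $s=O(\log N)$ suffices.

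### 2.4. Analysis and estimation

#### 2.4.1. Bias removal through design

Call $g=(g_i)_{i\in V}$ a *local rule* if each $g_i(z)$ is a history for vertex $i$ that depends only on the restriction of $z$ to $B(i,s)$.

**Theorem 2.1.** *For every network and every process in $\mathcal H_s$, there is a local rule $g$ such that $g(\mathbf 1)=X(\mathbf 1)$, $g(\mathbf 0)=X(\mathbf 0)$, and, under every gentle profile,*
$$\Pr\big[X_i(Z)=g_i(Z)\text{ for all }i\big]\ge1-4/N.$$

On this event, every vertex whose $s$-hop neighborhood is treated has exactly its outcome under global treatment, and likewise for control.

The proof first finds one rule that serves for all treatment probabilities. Let $\mu_q$ denote independent assignment with probability $q$, and let $\nu=\int_0^1\mu_q\,dq$. Under $\nu$, a given pattern with $k$ ones on a given set of $c$ vertices has probability $1/\{(c+1)\binom ck\}$.

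**Lemma 2.2.** *There is a local rule $g$ with $\nu[g(Z)\ne X(Z)]\le6N^2\delta_s$.*

*Proof.* Given in Appendix A.1. ∎

*Proof of Theorem 2.1.* Take $g$ from Lemma 2.2. The assignments $\mathbf 0$ and $\mathbf 1$ each have $\nu$-probability $1/(N+1)>6N^2\delta_s$. So $g$ agrees with $X$ at both.

Let $F_i$ be the event that $g(Z)$ violates the equations at $i$. Since $X(Z)$ satisfies them, $\nu(F_i)\le6N^2\delta_s$. The event $F_i$ depends only on the assignment in $B=B(i,s+1)$. A pattern on $B$ with $k$ ones has $\mu_q$-probability at most $1/\binom{|B|}k$. Therefore $\mu_q(F_i)\le(N+1)\nu(F_i)$ for every $q\in[0,1]$.

Now fix a gentle profile and write $q_j=\sin^2\theta_j$. Let $\theta_*$ be the point of $[\min_B\theta,\max_B\theta]$ nearest to $\pi/4$, and put $q=\sin^2\theta_*$. If $q\in\{0,1\}$, the assignment on $B$ has law $\mu_q$. Otherwise, for $j\in B$, the choice of $\theta_*$ gives
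$$|q_j-q|=|\sin(\theta_j-\theta_*)|\sin(\theta_j+\theta_*)\le|\theta_j-\theta_*|\sin2\theta_*=2|\theta_j-\theta_*|\sqrt{q(1-q)}.$$
By (1), the likelihood ratio on $B$ of the profile to $\mu_q$ has second moment
$$\prod_{j\in B}\Big(1+\frac{(q_j-q)^2}{q(1-q)}\Big)\le\exp\Big(4\sum_{j\in B}(\theta_j-\theta_*)^2\Big)\le N^4$$
under $\mu_q$. In either case, the Cauchy–Schwarz inequality gives
$$\Pr(F_i)\le N^2\sqrt{(N+1)\,\nu(F_i)}. \tag{4}$$

Summing over $i$, some $F_i$ occurs with probability at most $\sqrt{12}\,N^{9/2}\sqrt{\delta_s}\le4/N$. If none occurs, $g(Z)$ solves the equations at every vertex. The solution is unique, so $g(Z)=X(Z)$. ∎

#### 2.4.2. Bias removal through analysis

With monotone responses, the existence of a tapered assignment is enough, and the experimenter need not use one.

**Corollary 2.3.** *Suppose the process lies in $\mathcal H_s$ and $Y_i(z)$ is monotone in $z$. Then $Y_i(z)=Y_i(\mathbf 1)$ for every $z$ that treats all of $B(i,r+s)$, and $Y_i(z)=Y_i(\mathbf 0)$ for every $z$ that treats none of it.*

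*Proof.* Apply Theorem 2.1 to the profile (2) with $C=\{i\}$. Since $4/N<1$, some assignment $w$ vanishes outside $B(i,r+s)$ and has $Y_i(w)=Y_i(\mathbf 1)$. If $z$ treats that ball, then $w\le z\le\mathbf 1$, and monotonicity gives the first claim. For the second, use the profile $\pi/2-\theta$. ∎

Under monotonicity, then, the Horvitz–Thompson estimator with exposure radius $r+s$ is exactly unbiased for any design with positive exposure probabilities. This includes graph cluster randomization.

#### 2.4.3. Estimators

For tapered randomization, let $\hat\tau$ be the truncation to $[-1,1]$ of
$$\frac1N\sum_iY_i\left(\frac{1[i\in C]}{\rho}-\frac{1[B(i,R)\cap C=\emptyset]}{(1-\rho)^{|B(i,R)|}}\right). \tag{5}$$
The design and estimator require only the network, the bound $s$ and the final outcomes.

**Theorem 2.4.** *For every network and every process in $\mathcal H_s$, tapered randomization gives*
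$$\mathrm E(\hat\tau-\tau)^2\le22\,b(2R)/N.$$

*Proof.* Let $\tilde\tau$ be (5) with $Y_i(\mathbf 1)$ in the first term and $Y_i(\mathbf 0)$ in the second. It is unbiased for $\tau$. Its first part has variance at most $1/(N\rho)=2b(R)/N$.

In the second part, each indicator has probability at least $1/2$, so each summand has variance at most one. Summands more than $2R$ hops apart are independent. This part therefore has variance at most $b(2R)/N$, and $\operatorname{Var}\tilde\tau\le6b(2R)/N$.

A center has a fully treated $s$-hop neighborhood. A vertex with no center within $R$ hops has a fully untreated one. By Theorem 2.1, applied conditionally on $C$, expression (5) equals $\tilde\tau$ except with probability $4/N$. Truncation does not increase the error and bounds its square by four. The exceptional event thus adds at most $16/N$. ∎

## 3. Limits of design and analysis

Define
$$\mathcal R(G,s)=\inf_{\text{design, estimator}}\ \sup_{\mathcal H_s}\ \mathrm E(\hat\tau-\tau)^2.$$
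A design is any distribution of assignments. An estimator may use the network, the design's randomness, the outcomes and all histories.

**Theorem 3.1.** *Fix an integer $1\le u\le s$, and put*
$$m=\Big\lfloor\tfrac1{15}\sqrt{a(s-u)/\log N}\Big\rfloor,\qquad L=\max\{s,um\}.$$
*Then $\mathcal R(G,s)\ge a(\lfloor L/2\rfloor)/(16N)$. If $L$ is at least the diameter of $G$, then $\mathcal R(G,s)\ge1/16$. Both bounds hold even when outcomes are known to be increasing in $z$.*

*Proof.* Given in Appendix A.2. ∎

The construction passes a signal outward from a hub. Each vertex forwards it only when the treated fraction nearby exceeds a threshold, and the thresholds rise with distance. A random launch advances the signal in $m$ short moves, although outcomes depend on treatments about $um$ hops away.

### 3.1. Results for lattices

**Theorem 3.2.** *Suppose $c_1\min\{N,(k+1)^d\}\le a(k)\le b(k)\le c_2(k+1)^d$ for all $k\ge0$. Then, for all $s\ge1$,*
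$$\mathcal R(G,s)\asymp\min\left\{1,\ \frac{s^d}{N}\max\Big(1,\frac{s^d}{\log N}\Big)^{d/2}\right\},$$
*with constants depending only on $c_1,c_2,d$. Tapered randomization attains this rate.*

*Proof.* Write $r_*=s\max\{1,(s^d/\log N)^{1/2}\}$. Then $R=O(r_*)$, so Theorem 2.4 and truncation give the upper bound $O(\min\{1,r_*^d/N\})$.

For the lower bound, use Theorem 3.1 with $u=\lceil s/2\rceil$. If $s^d\ge N$, then $L\ge s$ already gives a constant. Otherwise $a(s-u)\gtrsim s^d$. Hence $L\gtrsim r_*$ and $a(\lfloor L/2\rfloor)\gtrsim\min\{N,r_*^d\}$. ∎

On a ring, uniformly consistent estimation is therefore possible exactly when $s=o(N^{2/3}\log^{1/3}N)$. On a square grid, it is possible exactly when $s^2=o(\sqrt{N\log N})$. Cascades confined to a vanishing fraction of the network can thus defeat every experiment.

### 3.2. Graph cluster randomization

Cluster boundaries create local patterns that almost never occur in a launch. Without monotonicity, these patterns can invalidate the experiment.

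**Theorem 3.3.** *Let $\ell=\lceil14\log_2N\rceil$ and $s\ge\ell$. Fix a partition into connected clusters of at least $\ell$ vertices. Under any design that is constant on these clusters, every estimator has worst-case mean squared error at least $1/4$ over $\mathcal H_s$.*

*Proof.* For each $i$, fix a connected set $S_i\ni i$ of $\ell$ vertices in its cluster. Let each vertex first learn the assignment within $\ell$ hops from its neighbors. Vertex $i$ then raises an alarm if $S_i$ is fully treated and $S_j$ is fully untreated for some neighbor $j$ in another cluster. Alarms spread to all vertices.

Set $Y_i=0$ after an alarm, and $Y_i=\omega^1z_i+\omega^0(1-z_i)$ otherwise, where $\omega^1,\omega^0\in\{0,1\}$. Then $\tau=\omega^1-\omega^0$.

A launch treats all of $S_i$ before any of $S_j$ with probability $1/\binom{2\ell}\ell\le N^{-14}$. Without an alarm it has no long step. There are at most $N^2$ pairs and $N$ steps, so $\delta_s\le N^{-11}$.

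An assignment that is constant on clusters either is constant everywhere or raises an alarm. In both cases, at least one of the two bits has no effect on the data. If the bits are independent and fair, the posterior variance of $\tau$ is at least $1/4$. ∎

For $s=\ell$ on a $d$-dimensional lattice, tapered randomization instead has mean squared error $O((\log N)^{d(d+1)/2}/N)$.

### 3.3. Results for small worlds

Consider networks with bounded degree and diameter $D=O(\log N)$.

- If $s^2b(s+1)=o(\log^3N)$, then $R=o(\log N)$. Theorem 2.4 gives $\mathcal R(G,s)\le N^{-1+o(1)}$.
- If $a(s-1)\ge225D^2\log N$, then Theorem 3.1 with $u=1$ gives $\mathcal R(G,s)\ge1/16$.

When balls grow exponentially and have comparable sizes, the risk therefore passes from nearly parametric to constant at neighborhood size $(\log N)^{3+o(1)}$.

This threshold is low. For monotone outcomes, a condition on launches in batches gives consistency on all networks of bounded degree, and it tolerates some long cascades.

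Let $\mathbf 0=z^0,z^1,\dots,z^M=\mathbf 1$ be any assignments, which the experimenter need not know. Let $D_k$ be the set of vertices whose treatment or history differs between $z^{k-1}$ and $z^k$. Divide $D_k$ into *pieces* by linking its vertices at distance at most two. Suppose that, for every $k$ and $t$, at most $\psi(t)N$ vertices lie in pieces whose diameter in $G$ exceeds $t$.

**Theorem 3.4.** *Suppose every $Y_i$ is monotone. For integers $t_1,\dots,t_M\ge0$, put $r_0=0$ and $r_k=r_{k-1}+t_k+2$. Use centers and the estimator (5) with $R=2r_M$, and treat exactly the vertices within $r_M$ hops of a center. Then*
$$\mathrm E|\hat\tau-\tau|\le2\sum_{k=1}^Mb(r_{k-1})\psi(t_k)+\sqrt{6b(4r_M)/N}.$$

*Proof.* Given in Appendix A.3. ∎

Fix $M$, $\psi$ and a degree bound. If $\psi(t)\to0$, choosing $t_1,t_2,\dots$ in turn makes the sum arbitrarily small, so the ATE is consistently estimable. If $\psi$ decays exponentially, the sum is at most $\varepsilon$ with $r_M=O(\log(1/\varepsilon))$. The error is then polynomially small in $N$.

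## 4. Discussion

Mediation through peer behavior makes exposure models false in general, but it also allows an experiment to be checked one neighborhood at a time. When a random launch has only short cascades, a gentle design satisfies an exposure model with high probability. Any confidence procedure that is valid for that design under exact $s$-hop interference then loses at most $4/N$ in coverage. The resulting design criterion is to keep each neighborhood statistically close to an A/B test. It differs from the familiar criterion of cutting few edges.

The results have several limits. The experimenter must supply $s$. The condition concerns exact changes, so it suits discrete behaviors better than real-valued responses that decay without vanishing. It also concerns entire histories. Appendix A.2 shows that final outcomes alone are insufficient in general, while Appendix A.4 shows that they suffice for monotone threshold models run to convergence. Finally, our lower bounds use the generality of (3), and narrower parametric models may permit faster rates.

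## Appendix A

### A.1. One local rule for all treatment probabilities

*Proof of Lemma 2.2.* Call $z$ *unstable* if changing some coordinate $j$, in either direction, changes a history outside $B(j,s)$.

Let $z$ have $k$ ones, and let $z'$ have one additional treated vertex. A launch steps from $z$ to $z'$ with probability
$$\frac{k!\,(N-k-1)!}{N!}=\frac{N+1}{N-k}\,\nu(z)=\frac{N+1}{k+1}\,\nu(z')\ge\max\{\nu(z),\nu(z')\}.$$
Every unstable assignment is an endpoint of a possible long step. Summing over these steps gives $\nu(\text{unstable})\le2\delta_s$.

Fix $i$, and let $B=B(i,s)$ and $c=|B|$. Draw a pattern $x$ on $B$ from $\nu$. Given $x$, draw $q$ and $q'$ independently from the conditional law of the treatment probability. For $j\notin B$, draw independent uniform variables $\xi_j,\xi_j'$, and set
$$W_j=1[\xi_j\le q],\qquad W''_j=1[\xi_j\le q'],\qquad W'_j=1[\xi'_j\le q'].$$
Given $x$, each of these vectors has law $\nu(\cdot\mid x)$, and $W$ and $W'$ are independent. We connect $W$ to $W'$ through $W''$ by single changes outside $B$.

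*From $W$ to $W''$.* Let $K=|W|$ and $K''=|W''|$, and let $W^{(k)}$ indicate the $k$ smallest $\xi_j$. The path visits $W^{(k)}$ for $k$ between $K$ and $K''$. Ranks are independent of order statistics, so $W^{(k)}$ is independent of $(x,K,K'')$.

If $x$ has $e$ ones, then for $0\le k\le N-c$,
$$\Pr(K=k\mid x)\propto\frac{(k+e)!}{k!}\cdot\frac{(N-k-e)!}{(N-c-k)!}.$$
Since $0\le e\le c$, this is a product of positive linear functions of $k$. It is therefore log-concave and unimodal, and it has at most $N$ support points. Because $K''$ has the same conditional law,
$$\Pr(\text{the path visits }W^{(k)}\mid x)\le2\min\{\Pr(K\le k\mid x),\Pr(K\ge k\mid x)\}\le2N\Pr(K=k\mid x).$$
Multiply by the conditional probability that $(x,W^{(k)})$ is unstable, sum over $k$, and average over $x$. This part of the path meets an unstable assignment with probability at most $2N\nu(\text{unstable})$.

*From $W''$ to $W'$.* Replace $\xi_j$ by $\xi'_j$ one coordinate at a time. This visits at most $N$ assignments, each of which, together with $x$, has law $\nu$.

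The whole path thus meets an unstable assignment with probability at most $6N\delta_s$. If it meets none, $X_i$ is constant along it, since all changed coordinates lie outside $B$. Hence
$$\Pr[X_i(x,W)\ne X_i(x,W')]\le6N\delta_s.$$

Let $g_i(x)$ be a most likely value of $X_i$ given $x$. Any probability vector satisfies $1-\max_lp_l\le1-\sum_lp_l^2$, so $\nu[X_i\ne g_i]\le6N\delta_s$. A union bound over $i$ completes the proof. ∎

### A.2. Lower bound for all designs and estimators

*Proof of Theorem 3.1.* Choose a maximal set of *hubs* at pairwise distances greater than $L$. Assign each vertex to its nearest hub, breaking ties by a fixed ordering of the hubs.

Every vertex is within $L$ hops of its hub. A shortest path to the hub stays in the same cell, since a hub preferred by a vertex on the path would also be preferred by its starting vertex. The cell of hub $o$ contains $B(o,\lfloor L/2\rfloor)$, so its size satisfies $N_o\ge a(\lfloor L/2\rfloor)$.

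We construct a process in $\mathcal H_s$ that labels each vertex high, low or neither, with three properties:

1. Being high is an increasing event in $z$, and being low is a decreasing event.
2. All vertices are high under $\mathbf 1$ and low under $\mathbf 0$.
3. A vertex is high only if its hub is high, and low only if its hub is low.

If $L=s$, let each vertex learn the assignment within $s$ hops. It is high if its hub is treated and low otherwise. Then $\delta_s=0$.

Otherwise $L=um$. Put $w=s-u$ and $\eta=3\sqrt{\log N/a(w)}$, so that $2\eta m\le2/5$. Give a vertex $i$ with hub $o$ the level $\lceil\operatorname{dist}(i,o)/u\rceil\le m$. If $i\neq o$, its *parent* is the vertex $u$ hops closer to $o$ on a fixed shortest path, or $o$ itself if fewer hops remain. The parent is in the same cell and has level one lower.

Let $f_i$ be the treated fraction of $B(i,w)$. A vertex of level $l$ is high if $f_i>\frac12+2\eta l$ and its parent is high. It is low if $f_i<\frac12-2\eta l$ and its parent is low. For hubs, omit the condition on the parent. Properties 1–3 hold.

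To realize these labels by (3), first let each vertex learn the assignment within $w$ hops. Then run rounds $l=0,\dots,m$ of fixed length. In round $l$, the vertices of level $l$ compute their labels, which are relayed for $u$ hops. The history of a vertex $v$ is a function of the assignment in $B(v,w)$ and the labels in $B(v,u)$.

We now check that this process lies in $\mathcal H_s$. Hoeffding (1963) shows that the mean of $n$ draws without replacement from a population in $[0,1]$ deviates from the population mean by at least $\eta$ with probability at most $2e^{-2n\eta^2}$. So, except with probability $2N^{-16}$,
$$|f_i-k/N|<\eta\quad\text{for every vertex $i$ and every step $k$ of the launch.} \tag{6}$$

Under (6), any two of the $f_i$ differ by less than $2\eta$. If a vertex passes one of its thresholds, all its ancestors pass the corresponding thresholds. Each label is then a fixed function of that vertex's own $f_i$. Each history is consequently a fixed function of the assignment within $w+u=s$ hops, and no step is long. Thus $\delta_s\le2N^{-15}\le N^{-11}$.

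Finally, give each hub two independent fair bits $\omega_o^1,\omega_o^0$. A vertex in its cell has outcome $(1+\omega_o^1)/2$ if high, $(1-\omega_o^0)/2$ if low, and $1/2$ otherwise. These outcomes are increasing in $z$, and
$$\tau=\sum_o\frac{N_o}{2N}(\omega_o^1+\omega_o^0).$$

The histories do not depend on the bits. By property 3, under any assignment at least one bit of each hub has no effect on the outcomes. The posterior variance of $\tau$ is therefore at least $\sum_oN_o^2/(16N^2)$. This is at least $a(\lfloor L/2\rfloor)/(16N)$, and it equals $1/16$ when there is one hub. Worst-case risk is at least Bayes risk. ∎

**The role of histories.** Suppose $a(s)\ge144\log N$, and let $f_i$ be the treated fraction of $B(i,s)$. Call $i$ high if $f_i>3/4$ and more than half of the network is treated. Call it low if $f_i<1/4$ and less than half is treated. Define outcomes as above, with one pair of bits for the whole network.

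By (6) with $w=s$, the expected number of launch steps that change an *outcome* more than $s$ hops away is at most $N^{-11}$. Yet every assignment hides one bit, so the risk is at least $1/16$. Theorem 2.4 is thus false if the cascade condition is imposed on outcomes alone.

### A.3. Launches in batches

*Proof of Theorem 3.4.* Fix $i$ and put $A_M=\{i\}$. For $k=M,\dots,1$, let $P_k$ be the union of the pieces of $D_k$ that meet $A_k$. Let $A_{k-1}$ be the set of vertices within two hops of $A_k\cup P_k$.

We claim that for each $k$ there is an assignment $w^k$, vanishing outside $A_0$, such that $(w^k,X(w^k))$ agrees with $(z^k,X(z^k))$ on $A_k$. Take $w^0=\mathbf 0$. Given $w^{k-1}$, overwrite the pair $(w^{k-1},X(w^{k-1}))$ on $P_k$ with $(z^k,X(z^k))$, and call the new assignment $w^k$.

Consider the equations at a vertex $v$. If $B(v,1)$ misses $P_k$, they are unaffected. Otherwise $B(v,1)\subseteq A_{k-1}$, and no vertex of $B(v,1)\setminus P_k$ lies in $D_k$, by the definition of pieces. The new pair then agrees with $(z^k,X(z^k))$ on $B(v,1)$, so the equations again hold. By uniqueness, the new histories are $X(w^k)$. Since $A_k\setminus P_k$ misses $D_k$ and lies in $A_{k-1}$, the claim follows.

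We have $A_0\subseteq B(i,r_M)$ unless, for some $l$, the ball $B(i,r_{l-1})$ meets a piece of $D_{M-l+1}$ with diameter above $t_l$. This occurs for at most a fraction $\varepsilon=\sum_lb(r_{l-1})\psi(t_l)$ of the vertices $i$. For all other vertices, monotonicity gives $Y_i(z)=Y_i(\mathbf 1)$ whenever $z$ treats $B(i,r_M)$, because $w^M\le z\le\mathbf 1$.

Reversing the sequence $z^0,\dots,z^M$ gives the same statement for control. Each inverse-probability weight in (5) has mean one, so (5) differs from $\tilde\tau$ by at most $2\varepsilon$ in expected absolute value. The variance bound in the proof of Theorem 2.4 completes the proof. ∎

### A.4. Threshold models run to convergence

Suppose behaviors are binary and start at zero, each $h_{i,t}=h_i$ is increasing in treatment and behaviors, and $T\ge N$. The final behavior $Y(z)$ is then the least solution of $y_i=h_i(z_i,y_{B(i,1)})$.

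**Theorem A.1.** *In this model, define long steps using final behaviors only, and assume $\delta_s\le N^{-12}$. Define gentle profiles using balls of radius $2s+2$. Then Theorem 2.1 holds for final behaviors, with $5/N$ in place of $4/N$.*

*Proof.* The proof of Lemma 2.2 applies to $Y$. It gives a local rule $g$ with $\nu[g\ne Y]\le6N^2\del_s$, where $\del_s=\delta_s$, and this rule is correct at $\mathbf 0$ and $\mathbf 1$.

Let $z^-$ and $z^+$ denote $z$ with coordinate $j$ set to zero and one. Call $j$ *sound* at $z$ if both of the following hold:

- $g(z^+)$ satisfies the equations for $z^+$ throughout $B(j,s+1)$.
- Starting at $g(z^-)$ and iterating those equations only within $B(j,s)$ reaches $g(z^+)$ on that ball.

Soundness depends only on the assignment in $B(j,2s+2)\setminus\{j\}$.

If $g=Y$ at both $z^-$ and $z^+$, then $j$ is sound. Indeed, iteration from $Y(z^-)$ increases to $Y(z^+)$, and the two agree outside $B(j,s)$. Adjacent assignments have $\nu$-probabilities within a factor $N$, so $\nu[j\text{ is unsound}]\le6N^2(N+1)\delta_s$. The argument for (4) bounds this probability by $5N^4\sqrt{\delta_s}$ under any gentle profile.

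Conversely, suppose $j$ is sound and $g(z^-)=Y(z^-)$. Then $g(z^+)$ solves all the equations for $z^+$, since those outside $B(j,s+1)$ are unchanged. It is also at most $Y(z^+)$, since it is reached by monotone updates from below $Y(z^+)$. Hence it equals $Y(z^+)$.

Generate $Z_j=1[\xi_j\le\sin^2\theta_j]$ from independent uniform variables. Starting from $\mathbf 0$, add the treated vertices in increasing order of $\xi_j$. Given $\xi_j=q$, the other treatments at the time $j$ is added follow the profile $\min\{\theta,\arcsin\sqrt q\}$, which is gentle. So all additions are sound except with probability $5N^5\sqrt{\delta_s}\le5/N$. On that event, induction gives $Y(Z)=g(Z)$. ∎

Theorem 2.4 follows for these models, with $2s+2$ replacing $s+1$ in the definition of $r$ and the constant $26$ replacing $22$.
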